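# On the weight and density of sparse Boolean functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An n-variable Boolean function is m-sparse if its rarer value is taken on m inputs. We study the number of monomials (density) and the total integer coefficient size (weight) needed to represent such a function as a polynomial threshold function (PTF). We show that the two parameters contribute additively: every m-sparse function has density and weight $O(n+m\log^3 m)$, and $\Omega(n+m)$ is necessary. For almost all m-sparse functions we remove the logarithms and find the leading constant. The weight is $(1+o(1))m$ throughout the range $n\ll m\ll 2^n$, and the density is $(1+o(1))\max(m,n)$ whenever $m=2^{o(n)}$. Thus a typical sparse function costs one monomial of unit weight per exceptional input.

## 1. Introduction

A real polynomial sign-represents a Boolean function (BF) $f:\{-1,1\}^n\to\{-1,1\}$ if it has the sign of $f$ at every input. The least possible number of monomials is the PTF *density* of $f$. The least possible sum of coefficient magnitudes, over integer polynomials, is its PTF *weight*. These quantities measure the size of a higher-order neuron, or of a threshold-of-parities or majority-of-parities circuit, computing $f$.

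Every BF has density at most $0.75\times2^n$ [1]. For almost all BFs the density lies between $0.11\times 2^n$ [2] and $0.617\times 2^n$ [3]. For m-sparse functions, O'Donnell and Servedio showed that the extremal PTF *degree* is $\lfloor\log m\rfloor+1$ [4]. Oztop and Asada [5] took up the corresponding questions for density and weight. They obtained density $m+2^{n-1}$ with weight $2^{O(n+m\log m)}$. The sampling method of Bruck and Smolensky [6] gives the bound $O(mn)$ on both measures, as recalled in Section 2. For $m$ well below $2^n$, that is the best earlier bound we know.

This report shows that the product $mn$ can be replaced by the sum $m+n$. For every m-sparse function this holds up to a power of $\log m$. For almost every m-sparse function it holds with no logarithmic loss, and in wide ranges we determine the leading constant. Both improvements come from using monomials whose correlation with the exceptional inputs is far above average. In the worst case such monomials are supplied by the slow growth of sumsets. In the typical case they are supplied by large deviations in a random linear code.

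## 2. Basic definitions and results

We identify the cube with $\mathbb F_2^n$, so that the monomials are the characters $\chi_\xi(x)=(-1)^{\xi\cdot x}$. Every real function on the cube is then a unique polynomial $p=\sum_\xi c_\xi\chi_\xi$. Table 1 collects the notation.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $N$ | $2^n$ |
| $\log$, $\ln$ | Logarithms to base 2 and base $e$ |
| $[m]$ | $\{1,\dots,m\}$ |
| $\lVert p\rVert$ | The weight $\sum_\xi\lvert c_\xi\rvert$ of a real polynomial |
| $\lVert p\rVert_2$ | $(\sum_x p(x)^2)^{1/2}$ |
| $1_A$ | The indicator function of a set $A$ |
| $kA$ | The set of sums of $k$ elements of $A$, with $0A=\{0\}$ |
| $\mathcal D_f$, $\mathcal W_f$ | PTF density and PTF weight of $f$ |

*Definition* (Sparse function). For $1\le m\le N/2$, a BF is m-sparse if its rarer value is taken on exactly $m$ inputs.

Negation preserves density and weight. We therefore assume that $f=-1$ on a set $A$ of size $m$ and $f=1$ elsewhere. Note that $\mathcal D_f\le\mathcal W_f$.

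*Definition* (Almost all). Given $m=m(n)$, a property holds for almost all m-sparse BFs if its probability tends to 1 as $n\to\infty$ when $A$ is a uniformly random m-element set.

**Lemma 1.** *Every real polynomial satisfies $\|p\|\le\|p\|_2$.*

*Proof.* By Cauchy–Schwarz and Parseval, $\sum|c_\xi|\le(N\sum c_\xi^2)^{1/2}=\|p\|_2$. □

**Lemma 2** *(Sampling [6]). Let $\|p\|\le1$ and let $s$ be a positive integer. There is a random integer polynomial $g$ with $\|g\|\le s$ such that each $g(x)$ is a sum of $s$ independent variables in $[-1,1]$ with mean $p(x)$. In particular, for all real $t$,*

$$\mathbb E\,e^{t(g(x)-sp(x))}\le e^{st^2/2}.\qquad\text{Eq. 1}$$

*Proof.* Choose $\operatorname{sgn}(c_\xi)\chi_\xi$ with probability $|c_\xi|$, and zero with the remaining probability. Add $s$ independent choices. Eq. 1 is Hoeffding's bound. □

Lemma 1 gives $\|1_A\|\le\sqrt m$. Sampling $1_A/\sqrt m$ and taking a union bound over the $2^n$ inputs gives the baseline $\mathcal W_f=O(mn)$.

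## 3. Contributions

The results, listed in Table 2, are the following.

- An upper bound for all m-sparse BFs that is additive in $m$ and $n$ (Theorem 2).
- An upper bound for almost all m-sparse BFs with leading constant 1 (Theorem 4).
- Lower bounds showing that the first is optimal up to logarithms and that the second is asymptotically exact in the ranges indicated (Theorem 3).

*Table 2. Bounds for m-sparse BFs.*

| PTF measure | Function class | Bound | Source |
|---|---|---|---|
| $\mathcal D_f,\mathcal W_f$ | All | $O(m\log(2^n/m))$ | Theorem 1 |
| $\mathcal D_f,\mathcal W_f$ | All | $O(n+m\log^3m)$ | Theorem 2 |
| $\mathcal D_f,\mathcal W_f$ | Some, for every $m$ | $\Omega(n+m)$ | Theorem 3 |
| $\mathcal D_f,\mathcal W_f$ | Almost all, $m=o(2^n)$ | $\Theta(n+m)$ | Theorem 4, corollary |
| $\mathcal W_f$ | Almost all, $m/n\to\infty$, $m=o(2^n)$ | $(1+o(1))m$ | Theorem 4, corollary |
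| $\mathcal D_f$ | Almost all, $m=2^{o(n)}$ | $(1+o(1))\max(m,n)$ | Theorem 4, corollary |

Theorems 2 and 4 are the main contributions. Theorems 1 and 3 are short applications of known techniques. We use two published results without proof.

**Lemma 3** *(Spencer [7]). Given $k\le N$ vectors in $\{-1,1\}^N$, some signed sum of them has all coordinates $O(\sqrt{k\ln(eN/k)})$ in absolute value.*

**Lemma 4** *(Edmonds [8]). If every subfamily $X$ of a finite family of vectors has rank at least $|X|/2$, then the family is a union of two linearly independent subfamilies.*

## 4. PTF representation with weight $O(m\log(2^n/m))$

**Theorem 1.** *Every m-sparse BF satisfies $\mathcal W_f=O(m\log(2^n/m))$.*

The proof uses a rounding statement that is needed again in Section 7. It is the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [9]; see [10] for closely related approximation bounds.

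**Lemma 5.** *There is an absolute constant $C_0$ with the following property. If $w\ge1$ and $\|p\|\le w$, then some integer polynomial $Q$ satisfies $\|Q\|\le w$ and*

$$\max_x|p(x)-Q(x)|\le C_0\sqrt{w\ln(e+N/w)}.$$

*Proof.* Absorb the signs of the coefficients into the characters. Round the coefficients down to multiples of $2^{-n}$. This changes each value by at most 1.

For $j=n,\dots,1$, consider the coefficients that are odd multiples of $2^{-j}$. Their number $k$ is at most $\min(N,2^jw)$. Apply Lemma 3 to their characters, and reverse all signs if necessary so that the signs have nonpositive sum. Add $\pm2^{-j}$ to these coefficients accordingly.

All coefficients are now nonnegative multiples of $2^{1-j}$, and their sum has not increased. Since $k\ln(eN/k)$ increases on $(0,N]$, each value has changed by $O(2^{-j/2}\sqrt{w\ln(e+N/w)})$. Summing over $j$ proves the lemma. □

***Proof of Theorem 1.*** Take $w=Cm\ln(e+N/m)$ with $C$ a large constant, and put $\lambda=w/\sqrt m$. By Lemma 1, $\|\lambda1_A\|\le w$. Lemma 5 gives an integer polynomial $Q$ that differs from $\lambda1_A$ by less than $\lambda/3$ everywhere. For an integer $\theta\in[\lambda/3,2\lambda/3]$, the polynomial $\theta-Q$ sign-represents $f$ and has weight at most $2w$. □

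## 5. Density and weight bounds that are additive in $m$ and $n$

**Theorem 2.** *Let $f$ be m-sparse with $m\ge2$, and put*

$$\Gamma=m\log m\cdot\log^2\!\Big(2+\frac{\min(m,n)}{\log m}\Big)=O(m\log^3m).$$

*Then $\mathcal D_f\le n+O(\Gamma)$ and $\mathcal W_f\le16n+O(\Gamma)$.*

The case $m=1$ is a conjunction, which has density at most $n+1$ and weight less than $2n$.

The factor $n$ in the baseline comes from the union bound over all inputs. However, few inputs are short sums of elements of $A$. The next lemma shows that all other inputs can be separated from $A$ with a larger margin. Its function is the trapezoid kernel of harmonic analysis [11, §2.6]. The gain of $\sqrt k$ is akin to the one behind the first linear programming bound for codes [12].

**Lemma 6.** *Suppose that $0\in A$, $|A|=m$ and $1\le k\le m$. There is a function $\varphi_k:\mathbb F_2^n\to[0,1]$ that equals 1 on $A$, vanishes outside $(2k-1)A$, and satisfies $\|\varphi_k\|\le\sqrt{em/k}$.*

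*Proof.* Each element of $kA$ is a sum of at most $k$ distinct elements of $A$, so $|kA|\le(em/k)^k$. Hence some $j\in\{0,\dots,k-1\}$ satisfies $|(j+1)A|\le(em/k)|jA|$. Put $B=jA$ and

$$\varphi_k(x)=\frac1{|B|}\sum_{b\in B}1_{A+B}(x+b).$$

This function lies in $[0,1]$ and equals 1 on $A$. It is supported on $A+B+B\subseteq(2k-1)A$. Since it is a convolution, Cauchy–Schwarz and Parseval give

$$\|\varphi_k\|\le\frac{\sqrt{|B|\,|A+B|}}{|B|}\le\sqrt{em/k}.\qquad\square$$

***Proof of Theorem 2.*** Translation only changes signs of coefficients, so assume $0\in A$. Let $V$ be the span of $A$. We first represent $f$ on $V$.

Let $K=2^{J-1}$ be the least power of two, with $J\ge1$, for which $m^{4K}\ge|V|$. Since $\dim V\le\min(m,n)$, we have $K\le m$ and $J^2m\log m=O(\Gamma)$. With $k$ ranging over $1,2,4,\dots,K$, define

$$P=\sum_k\sqrt k\,\varphi_k,\qquad P_0=\sum_k\sqrt k,\qquad\Lambda=J\sqrt{em}.$$

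Lemma 6 gives $\|P\|\le\Lambda$, and $P=P_0$ on $A$. In particular, $1\le P_0\le\Lambda$.

For $x\in V\setminus A$, let $k(x)$ be the largest of these $k$ with $x\notin(2k-1)A$. The value $k=1$ always qualifies. Then

$$P(x)\le P_0-\sqrt{k(x)}.\qquad\text{Eq. 2}$$

For $x\in A$, put $k(x)=1$. At most $m^{4k}$ points have $k(x)=k$. Indeed, for $k<K$ they lie in $(4k-1)A$, and for $k=K$ they lie in $V$.

Apply Lemma 2 to $P/\Lambda$ with $s=\lceil126\Lambda^2\ln m\rceil=O(\Gamma)$. By Eq. 1,

$$\Pr\Big[\,|g(x)-sP(x)/\Lambda|\ge\frac{s\sqrt{k(x)}}{3\Lambda}\Big]\le2e^{-sk(x)/(18\Lambda^2)}\le2m^{-7k(x)}.$$

These probabilities sum over $V$ to at most $2\sum_km^{-3k}<1$. Fix $g$ for which none of the events occurs. By Eq. 2,

$$g>s(P_0-\tfrac13)/\Lambda\ \text{ on }A,\qquad g<s(P_0-\tfrac23)/\Lambda\ \text{ on }V\setminus A.$$

The two bounds differ by more than 1, so there is an integer $\theta\in[0,s]$ between them. Thus $\theta-g$ sign-represents $f$ on $V$ and has weight at most $2s$.

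It remains to make the polynomial positive outside $V$. For the density bound, add $2s\sum_\eta(1-\chi_\eta)$, where $\eta$ runs over a basis of $V^\perp$. This vanishes on $V$, is at least $4s$ elsewhere, and adds at most $n$ nonconstant monomials.

For the weight bound, choose $t=8n+5s$ independent uniform elements $\eta_i\in V^\perp$ instead. The sum $\sum_i(1-\chi_{\eta_i})$ vanishes on $V$. At a fixed $x\notin V$ it is below $t/2$ with probability at most $e^{-t/8}<2^{-n}$. Some choice therefore makes it exceed $2s$ at every $x\notin V$. Adding it to $\theta-g$ gives a representation of weight at most $2s+2t=16n+12s$. □

## 6. Lower bounds for sparse Boolean functions

**Theorem 3.**

*(i) Every m-sparse BF has $\mathcal D_f\ge n-\log m$.*

*(ii) For every $1\le m\le N/2$, some m-sparse BF has $\mathcal D_f>m/32$.*

*(iii) If $m=o(2^n)$, almost all m-sparse BFs satisfy*

$$\mathcal W_f\ge(1-o(1))m,\qquad\mathcal D_f\ge(1-o(1))\max\Big(\frac12,\,1-\frac{\log m}{n}\Big)m.$$

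*Proof.* A polynomial with $s\le n$ monomials is invariant under a subspace of dimension at least $n-s$. If it represents $f$, then $A$ is a nonempty union of cosets of that subspace. Hence $2^{n-s}\le m$, which is (i).

There are at least $(N/m)^m$ choices of $A$. For $1\le s\le m$ we compare this number with three counts.

(a) There are at most $\binom{2N+s}{s}\le(3eN/s)^s$ integer polynomials of weight at most $s$.

(b) A fixed set of $s$ monomials represents at most $(eN/s)^s$ functions, by the bound on regions of a hyperplane arrangement [13]. So at most $(eN/s)^{2s}$ functions have density at most $s$.

(c) A fixed set $S$ of $s$ monomials represents at most $(m+1)^s$ of the sets $A$. This is Chow's argument [14]. Suppose $p$ is supported on $S$ and represents $f$, and a BF $f'$ has the same Fourier coefficients as $f$ on $S$. Then $\sum_x(f-f')p=0$. All terms are nonnegative, so $f'=f$. These Fourier coefficients are determined by the sums $\sum_{a\in A}\chi_\xi(a)$, each of which has at most $m+1$ values. So at most $(eN(m+1)/s)^s$ sets $A$ have density at most $s$.

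For $s\le m/32$, count (b) is at most $(32eN/m)^{m/16}<(N/m)^m$. This proves (ii).

For (iii), fix $0<\varepsilon<1/2$ and take $s=\lfloor(1-\varepsilon)\alpha m\rfloor$. Use $\alpha=1$ in (a) and $\alpha=1/2$ in (b). Use $\alpha=1-(\log m)/n$ in (c) when this value is at least $1/2$. If $s=0$ there is nothing to prove. Otherwise $s\ge m/8$, and each count is at most $C^m(N/m)^{(1-\varepsilon)m}$ for an absolute constant $C$. This is $o((N/m)^m)$ because $N/m\to\infty$. □

## 7. PTF density and weight of almost all sparse Boolean functions

**Theorem 4.** *Let $1\le m=o(2^n)$ and $\mu=\max(m,n)$. Almost every m-sparse BF has an integer PTF representation with at most $(1+o(1))\mu$ monomials and weight at most $(1+o(1))\mu+3\sqrt{n\mu}$.*

Fix $0<\varepsilon<1/8$. Constants in this section may depend on $\varepsilon$ and on the other fixed parameters chosen below. Put $R=N/\mu$, which tends to infinity, and

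$$I(\rho)=\tfrac{1+\rho}2\ln(1+\rho)+\tfrac{1-\rho}2\ln(1-\rho).$$

The function $I$ increases from 0 to $\ln2$ on $[0,1]$ and satisfies $\rho^2/2\le I(\rho)\le\rho^2$. Define $\rho$ by $\mu I(\rho)=(1-2\varepsilon)\ln R$, and let $\beta=\operatorname{artanh}\rho$. Since $\ln R\le\mu\ln2$, we have $\rho\le\rho_0$ for some $\rho_0=\rho_0(\varepsilon)<1$. Moreover,

$$\tfrac12\ln R\le\mu\rho^2\le2\ln R,\qquad\rho\le\beta\le\frac{\rho}{1-\rho_0^2},\qquad\frac1m=O(\rho^2).\qquad\text{Eq. 3}$$

The last estimate follows from the first when $m\ge n$. When $m<n$, it holds because $\rho$ is bounded away from zero.

The main step is to construct a polynomial of weight 1 that is about $\rho$ on $A$ and is much smaller at nearly all other inputs.

**Lemma 7.** *Fix $0<b<\varepsilon/4$. For almost all m-element sets $A$, there are a real polynomial $P$ with $\|P\|\le1$ and a set $Y$ with $|Y|\le R^b$ such that, uniformly in the input,*

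$$P\ge(1-o(1))\rho\ \text{ on }A,\qquad P\le\rho^3+o(\rho)\ \text{ on }Y\setminus A,\qquad P\le o(\rho)\ \text{ elsewhere}.$$

To prove this we need a moment estimate. Let $a_1,\dots,a_m$ be independent uniform points of $\mathbb F_2^n$, and put

$$z(\xi)=(\chi_\xi(a_1),\dots,\chi_\xi(a_m)).$$

This is a uniformly random homomorphism from $\mathbb F_2^n$ to $\{-1,1\}^m$. For a function $v$ on $\{-1,1\}^m$, we write $\mathbb Ev$ for its uniform average. We also write $z_T=\prod_{i\in T}z_i$ and $\hat v(T)=\mathbb E[vz_T]$. Define the random polynomial

$$\Phi v=\frac1N\sum_\xi v(z(\xi))\chi_\xi.$$

Observe that $\Phi z_T$ is the indicator of the single point $a_T=\sum_{i\in T}a_i$.

The next proof sorts tuples by their linear dependencies, as is done for weight distributions of random linear codes in [15, 16].

**Lemma 8.** *Suppose that $|v|\le M$, $\mathbb E|v|\le B$ and $|\hat v(T)|\le\delta$ for all $T$, where $B\ge1$ and $MB\le N$. For every input $x$ and every even $r\ge2$,*

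$$\mathbb E\,(\Phi v(x))^r\le2^{r^2}\max\big(\delta,\sqrt{MB/N}\big)^r.$$

*Proof.* Expand the power, and group the tuples $(\xi_1,\dots,\xi_r)$ by their space of linear relations. There are at most $2^{r^2}$ groups, and a group of rank $d$ has at most $N^d$ tuples. It suffices to prove, for each tuple of rank $d$, that

$$N^{d-r}\Big|\mathbb E\prod_{i=1}^rv(z(\xi_i))\Big|\le\max\big(\delta,\sqrt{MB/N}\big)^r.\qquad\text{Eq. 4}$$

Choose $F\subseteq[r]$ maximizing $|F|-2\operatorname{rank}(\xi_i:i\in F)$. Let $U$ be the span of these vectors, $d_F=\dim U$ and $G=[r]\setminus F$. Comparison with the empty set gives $d_F\le|F|/2$.

By maximality, every $X\subseteq G$ has rank at least $|X|/2$ modulo $U$. Lemma 4 therefore covers $G$ by two sets that are independent modulo $U$. Extend each to a maximal such subset of $G$. Their complements $J_1,J_2$ in $G$ are disjoint, and both have size $j=|G|-(d-d_F)$.

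Condition on the restriction of $z$ to $U$, and expand each factor with $i\in G$ in its Fourier series. Consider the term indexed by $(T_i)_{i\in G}$. Its conditional mean is zero unless

$$\sum_{i\in G:\ t\in T_i}\xi_i\in U\quad\text{for every }t\in[m].$$

When this condition holds, the conditional mean has absolute value $\prod_{i\in G}|\hat v(T_i)|$.

The solutions of this system are parametrized bijectively by $(T_i)_{i\in J_1}$, because the remaining vectors form a basis of the span modulo $U$. The same is true for $J_2$. Bound the factors outside $J_1\cup J_2$ by $\delta$ and apply Cauchy–Schwarz to the two remaining products. This gives

$$\Big|\mathbb E\Big[\prod_{i\in G}v(z(\xi_i))\ \Big|\ z|_U\Big]\Big|\le\delta^{|G|-2j}\Big(\sum_T\hat v(T)^2\Big)^j\le\delta^{|G|-2j}(MB)^j.$$

Among the factors with $i\in F$, use independence on a basis of $U$ and bound the others by $M$:

$$\mathbb E\prod_{i\in F}|v(z(\xi_i))|\le B^{d_F}M^{|F|-d_F}\le(MB)^{|F|-d_F}.$$

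Since $r-d=j+|F|-d_F$, the left side of Eq. 4 is at most $\delta^{|G|-2j}(MB/N)^{j+|F|-d_F}$. Now use $|F|-d_F\ge|F|/2$ and $MB\le N$. □

***Proof of Lemma 7.*** Let $c\in(0,\varepsilon/4)$ be sufficiently small in terms of $\varepsilon$ and $b$. The construction has four steps.

*i. A truncated likelihood ratio.* Put

$$M=R^{1-\varepsilon},\qquad L(z)=\prod_{i=1}^m(1+\rho z_i),\qquad H=L\cdot1_{\{L>M\}}.$$

The function $L$ is the density, relative to the uniform law, of independent signs with mean $\rho$. Under that biased law, $\ln L=\beta\sum z_i+\text{const}$ has mean $mI(\rho)\le(1-2\varepsilon)\ln R$. Hoeffding's inequality and Eq. 3 give

$$\tau:=\mathbb EH\le\exp\Big(-\frac{\varepsilon^2\ln^2R}{2m\beta^2}\Big)\le R^{-2c}.$$

We also have

$$|\hat H(T)|\le\sqrt{\tau(\rho^2+2/m)}=O(\rho R^{-c})\qquad(\emptyset\ne T\ne[m]).\qquad\text{Eq. 5}$$

To see this when $|T|\le m/2$, remove one element from $T$ to obtain $T'$. Let $\bar z$ be the average of the coordinates outside $T'$, of which there are at least $m/2$. By symmetry, $\hat H(T)=\mathbb E[Hz_{T'}\bar z]$. Cauchy–Schwarz bounds its absolute value by $\sqrt{\tau\,\mathbb E[L\bar z^2]}$, and $\mathbb E[L\bar z^2]\le\rho^2+2/m$. When $|T|>m/2$, apply the same argument to the symmetric function $Hz_{[m]}$ and the complement of $T$.

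Let $u$ be the odd part of $L-H$, that is,

$$u(z)=\tfrac12\big((L-H)(z)-(L-H)(-z)\big).$$

Then $|u|\le M$ and $\mathbb E|u|\le1$. Its coefficient $\hat u(T)$ equals $\rho^{|T|}-\hat H(T)$ for odd $|T|$ and is zero for even $|T|$.

*ii. The main term.* Let $d$ be the least positive integer with $\rho^d\le R^{-c}$. Let $\mathcal T$ be the family of odd-size subsets of $[m]$ with at most $d$ elements, and put

$$\ell=\sum_{T\in\mathcal T}\rho^{|T|}z_T,\qquad\text{so that}\qquad\Phi\ell=\sum_{T\in\mathcal T}\rho^{|T|}1_{\{a_T\}}.$$

If $d=1$, set $Y=\emptyset$. In this case $\mathbb E\ell^4\le3m^2\rho^4\le R^{4b}$ for large $n$.

If $d\ge2$, minimality gives $\rho^{-d}\le R^{2c}$, and hence $d\le2c\ln R/\ln(1/\rho_0)$. For small $c$ it follows that

$$|\mathcal T|\le(c\rho^2)^{-d}(1+c\rho^2)^m\le R^{\,6c+2c\ln(1/c)/\ln(1/\rho_0)}\le R^b.$$

So again $\mathbb E\ell^4\le R^{4b}$. The points $a_T$ with $T\in\mathcal T$ are distinct with probability at least $1-R^{2b}/N$. Let $Y$ be the set of these points.

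In both cases, with probability $1-o(1)$, the function $\Phi\ell$ is at least $\rho$ at each $a_i$, at most $\rho^3$ on the rest of $Y$, and zero elsewhere.

*iii. The remainder.* Let $\ell^*$ be $\ell$ clipped to the interval $[-M,M]$, and let $\Delta=\ell-\ell^*$. The function $\Delta$ is odd and symmetric, and $|\Delta|\le\ell^2/M$. Therefore $\mathbb E\Delta^2\le1/R$. By symmetry and Parseval, $|\hat\Delta(T)|\le(mR)^{-1/2}$ for every $T\ne[m]$.

Define $v=u-\ell^*-\gamma z_{[m]}$, where $\gamma$ is chosen so that $\hat v([m])=0$. For odd $|T|$, the coefficient of $u-\ell^*$ at $T$ is

$$\rho^{|T|}1_{\{|T|>d\}}-\hat H(T)+\hat\Delta(T),$$

and for even $|T|$ it is zero. Thus $|\gamma|\le R^{-c}+\tau+R^{-1/2}=o(1)$. With Eq. 3 and Eq. 5 we obtain

$$|v|\le3M,\qquad\mathbb E|v|\le3R^b,\qquad\max_T|\hat v(T)|=O(\rho R^{-c}).$$

Also $9MR^b/N=9R^{b-\varepsilon}/\mu=O(\rho^2R^{-2c})$. For a fixed even $r\ge4/c$, Lemma 8 now gives

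$$\mathbb E(\Phi v(x))^r=O(\rho^rR^{-cr}).$$

Let $\psi$ equal $\Phi v$ where $|\Phi v|>\rho R^{-c/2}$, and zero elsewhere. Then

$$\mathbb E\|\psi\|_2^2\le\frac{N\cdot O(\rho^rR^{-cr})}{(\rho R^{-c/2})^{r-2}}=O(N\rho^2R^{-cr/2})=O\Big(\frac{\ln R}{R}\Big).$$

By Markov's inequality and Lemma 1, $\|\psi\|=o(1)$ with probability $1-o(1)$. By construction, $|\Phi v-\psi|\le\rho R^{-c/2}$ everywhere.

*iv. The weight.* We have $\ell+v=u+\Delta-\gamma z_{[m]}$. The vectors $z(\xi)$ with $\xi\ne0$ are uniform and pairwise independent. Hence $\|\Phi u\|=N^{-1}\sum_\xi|u(z(\xi))|$ has mean at most $1+M/N$ and variance at most $M/N$. Similarly,

$$\mathbb E\|\Phi\Delta\|\le\mathbb E|\Delta|+|\mathcal T|/N=o(1).$$

So $\|\Phi(\ell+v)\|\le1+o(1)$ with probability $1-o(1)$.

Finally, the $a_i$ may contain repetitions. Complete them to an m-element set $A$ by adding a uniformly random set $A'$ of new points. By symmetry $A$ is uniform. Since $\mathbb E|A'|\le m^2/N$, we have $\mathbb E\|\rho1_{A'}\|_2^2\le2(\ln R)/R$. Thus, with probability $1-o(1)$, the polynomial

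$$\Phi\ell+(\Phi v-\psi)+\rho1_{A'}$$

has weight at most $1+o(1)$ and satisfies the three required bounds. Divide it by its weight if that weight exceeds 1. □

***Proof of Theorem 4.*** Put

$$\eta=\varepsilon(1-\rho_0^2)/32,\qquad b=\eta^2/4,\qquad s=\lceil(1+4\varepsilon)\mu\rceil\le2\mu.$$

By the definition of $\rho$ and Eq. 3,

$$s\rho^2\ge sI(\rho)\ge(1+\varepsilon)\ln R,\qquad4\eta s\beta\rho\le\tfrac\varepsilon2\ln R.\qquad\text{Eq. 6}$$

Take $A$, $P$ and $Y$ from Lemma 7, and sample $g$ from $P$ by Lemma 2 with $s$ terms. We would like $g\ge(1-2\eta)s\rho$ on $A$ and $g\le(1-3\eta)s\rho$ off $A$. The violation of these conditions at $x$ is the positive part $y(x)_+$ of

$$y(x)=\begin{cases}(1-2\eta)s\rho-g(x),&x\in A,\\ g(x)-(1-3\eta)s\rho,&x\notin A.\end{cases}$$

For large $n$, we have $P\ge(1-\eta)\rho$ on $A$ and $P\le(1-4\eta)\rho$ on $Y\setminus A$. On both sets $\mathbb Ey(x)\le-\eta s\rho$, so Eq. 1 gives

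$$\mathbb Ee^{\eta\rho y(x)}\le e^{-\eta^2s\rho^2/2}\le R^{-\eta^2/2}.$$

At every other input $P(x)\le\eta\rho$. By convexity, each sampled term $X\in[-1,1]$ then satisfies

$$\mathbb Ee^{\beta X}\le\cosh\beta+\eta\rho\sinh\beta\le e^{\eta\rho^2}\cosh\beta.$$

Using $I(\rho)=\beta\rho-\ln\cosh\beta$ and Eq. 6, we find

$$\mathbb Ee^{\beta y(x)}\le e^{-sI(\rho)+4\eta s\beta\rho}\le R^{-1-\varepsilon/2}.$$

Now $y_+^2\le t^{-2}e^{ty}$ for all $t>0$, and $\rho^{-2}\le\mu$ for large $n$. Therefore

$$\mathbb E\sum_xy(x)_+^2\le\frac{(m+R^b)R^{-\eta^2/2}}{\eta^2\rho^2}+\frac{NR^{-1-\varepsilon/2}}{\beta^2}=o(\mu^2).$$

Fix $g$ for which the sum is at most its expectation. Let $q=y_+$ on $A$ and $q=-y_+$ off $A$. Then $g+q$ meets both conditions, and $\|q\|=o(\mu)$ by Lemma 1.

It remains to make $q$ integral. Apply Lemma 5 with $w=\kappa\mu$, where $\kappa\in(0,\varepsilon)$ is a small constant. By Eq. 6, $(s\rho)^2\ge\mu\ln R$. For small $\kappa$ and large $n$, the resulting integer polynomial $Q$ thus satisfies

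$$\max_x|Q(x)-q(x)|\le C_0\sqrt{\kappa\mu\ln(e+R/\kappa)}\le\eta s\rho/4.$$

Consequently $g+Q$ is at least $(1-\tfrac94\eta)s\rho$ on $A$ and at most $(1-\tfrac{11}4\eta)s\rho$ off $A$. The gap tends to infinity, so an integer $\theta\in[0,s\rho]$ lies strictly between these bounds.

The polynomial $\theta-g-Q$ sign-represents $f$. It has at most $s+\kappa\mu+1\le(1+6\varepsilon)\mu$ monomials. Its weight is at most $s+\kappa\mu+s\rho\le(1+6\varepsilon)\mu+3\sqrt{n\mu}$. Since $\varepsilon$ was arbitrary, the theorem follows. □

***Corollary to Theorem 4.*** *Let $1\le m=o(2^n)$. For almost all m-sparse BFs, both $\mathcal D_f$ and $\mathcal W_f$ are $\Theta(m+n)$. Moreover,*

$$\mathcal W_f=(1+o(1))\,m\quad\text{if }m/n\to\infty,$$

$$\mathcal D_f=(1+o(1))\max(m,n)\quad\text{if }m=2^{o(n)}.$$

*Proof.* Combine Theorem 4 with parts (i) and (iii) of Theorem 3. □

## 8. Conclusion

The density and weight of m-sparse Boolean functions are governed by $m+n$. For almost all such functions with $n\ll m\ll2^n$, a majority of $(1+o(1))m$ parities is both sufficient and necessary. Listing these parities takes $(1+o(1))\log\binom{2^n}{m}$ bits, so the representation is also an asymptotically shortest description of the function. When $m$ is also subexponential, arbitrary real coefficients give no asymptotic saving in the number of monomials.

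Two gaps remain. We have not decided whether $O(m+n)$ holds for every m-sparse function. The worst-case bounds differ by a factor $O(\min\{\log^3m,\log(2^n/m)\})$ for $m\ge2$. Also, when $m=2^{\Omega(n)}$ and $m=o(2^n)$, the leading constant is determined for the typical weight, but for the typical density it is only confined to the interval $[1/2,1]$.
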